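\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sr}{\mathcal S_{M,r}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hs}[1]{\|#1\|_{S_2}}
\newcommand{\op}[1]{\|#1\|_{S_\infty}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the universal expectation bound\\ on empirical projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $X=C+E$, where $C$ is a fixed square matrix and $E$ has centered i.i.d.\ entries with finite fourth moment. \citet{Jurczak} bounded the expectation of $\hs{\hat\pi_rX}^2-\hs{\pi_rX}^2$, where $\hat\pi_r$ and $\pi_r$ project onto $r$ leading left singular vectors of $X$ and of $C$. We prove this theorem from textbook linear algebra and Chebyshev's inequality. The deterministic part reduces to completing a square. The probabilistic part, a bound on the spectral norm of $E$ that was previously imported from \citet{Latala}, is proved in less than a page by adding one column at a time. The argument gives explicit constants, does not need identically distributed entries, and removes the ratio of the first to the $r$-th singular value of $C$ from the bound.
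\end{abstract}

\section{Introduction}

Let $X=C+E$ be a noisy observation of a deterministic matrix $C\in\R^{M\times M}$. We write $\lambda_1\ge\dots\ge\lambda_M$ for the singular values of $C$, with $\lambda_i:=0$ for $i>M$, and $\sigma_1$ for the largest singular value of the random matrix $E$. Fix $1\le r<M$, let $\Sr$ be the set of orthogonal projections of rank $r$ on $\R^M$, and choose any $\pi_r\in\Sr$ for which the Hilbert--Schmidt norm $\hs{\pi_rC}$ is maximal. The object of study is the maximum
\begin{equation}
Z_{\hat\pi_r}=\max_{Q\in\Sr}Z_Q\qquad\text{of the process}\qquad Z_Q:=\hs{QX}^2-\hs{\pi_rX}^2 .
\end{equation}
(For $r=M$ it vanishes.) If the entries of $E$ are independent and centered with variance $\sigma^2$, then $\E Z_{\hat\pi_r}$ is the bias of $\hs{\hat\pi_rX}^2-\sigma^2rM$ as an estimator of $\sum_{i\le r}\lambda_i^2$.

\citet{Rohde} bounded this bias for Gaussian noise, by chaining and a slicing of $\Sr$, and gave lower bounds in several regimes. \citet[Theorem 3]{Jurczak} extended her upper bound to every distribution with four moments. To state his result, put $\Delta_r:=\sum_{i=r+1}^{2r}\lambda_i^2$. Throughout, a bound containing a zero denominator is read as $+\infty$.

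\begin{theorem}[Universal upper bound]\label{thm:main}
Let the entries of $E$ be i.i.d.\ and centered, with variance $\sigma^2$ and fourth moment $m_4<\infty$. Then
\begin{equation}
\E Z_{\hat\pi_r}\le c\,r(M-r)\min(\mathrm I,\mathrm{II},\mathrm{III})
\end{equation}
for an absolute constant $c$, where
\begin{align*}
\mathrm I&=\sigma^2+\sqrt{m_4}+\frac{\lambda_1}{\sqrt M}\bigl(\sigma+\sqrt[4]{m_4}\bigr),\\
\mathrm{II}&=\frac{\lambda_1^2}{\lambda_r^2-\lambda_{r+1}^2}\bigl(\sigma^2+\sqrt{m_4}\bigr),\\
\mathrm{III}&=\frac{\lambda_1^2}{\lambda_r^2}\bigl(\sigma^2+\sqrt{m_4}\bigr)+\frac{\lambda_1}{\lambda_r}\sqrt{\frac{\Delta_r}{r(M-r)}}\bigl(\sigma+\sqrt[4]{m_4}\bigr).
\end{align*}
\end{theorem}

Jurczak's proof, the only one we know of, has two parts. The first bounds $Z_{\hat\pi_r}$ by a function of $\sigma_1$. It combines a trace inequality with two drift estimates taken from \citet[Proposition 8.1]{Rohde}, and treats the three terms separately. The third term requires a partition of $\Sr$ and a further case distinction on $\sigma_1$. The second part is the fact that $\E\sigma_1^2$ is at most a constant times $M\sqrt{m_4}$, for which the reader is referred to the proof of the main theorem of \citet{Latala}. This fact cannot be bypassed, since it follows from the case $C=0$, $r=1$ of Theorem~\ref{thm:main}.

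We keep the division into these two parts and give a short, complete argument for each. The outcome is the following statement, which implies Theorem~\ref{thm:main} with $c=112$.

\begin{theorem}[Refined upper bound]\label{thm:refined}
Let the entries of $E$ be independent and centered with $\E E_{ij}^4\le m_4$, and put $v:=r(M-r)\sqrt{m_4}$. Then
\begin{equation}\label{eq:refined}
\E Z_{\hat\pi_r}\le\min\Bigl(56\,v+22\sqrt{v\Delta_r},\ \ 56\,v\,\frac{\lambda_r}{\lambda_r-\lambda_{r+1}}\Bigr).
\end{equation}
\end{theorem}

The improvement is strict. If $C$ has rank $r\ge2$ and $\lambda_1\to\infty$ with $\lambda_r$ fixed, then $\mathrm I$, $\mathrm{II}$ and $\mathrm{III}$ all diverge, while the right-hand side of \eqref{eq:refined} equals $56v$.

For the deterministic part we start from the identity $Q-\pi_r=Q(\Id-\pi_r)-(\Id-Q)\pi_r$, as in \citet[Lemma 1]{Jurczak}. The elementary inequalities \eqref{eq:ab} below are those behind the known drift estimates; compare \citet{Rohde} and \citet[Lemma 2.6]{ReissWahl}. What changes is the choice of variables. In place of the distance $\hs{Q-\pi_r}$ we use the norm of the signal that $Q$ loses and the norm of the signal that it gains. The drift is exactly the difference of their squares, and no partition of $\Sr$ is needed.

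For the probabilistic part we follow the trace of a resolvent through rank-one updates. This is the barrier method of \citet{BSS}. It was brought to random matrices by \citet{SV}, whose bound needs $4+\varepsilon$ moments in the case of independent entries. \citet{CT} reached four moments, with the sharp asymptotic constant, by a more elaborate choice of the barrier shifts. We do not have to construct such shifts, because we use the $\ell_{1/2}$-regularized largest eigenvalue that underlies the work of \citet{ALO}; see also \citet{PV}. The normalization \eqref{eq:G} and the estimate \eqref{eq:good} correspond to Theorem 3.2 of \citet{ALO}. Our observation is that this normalization fixes the Hilbert--Schmidt norm of the resolvent, which is just what Chebyshev's inequality requires under four moments. The exceptional columns are then rare enough to be paid for by their squared length.

Section 2 fixes notation and recalls two standard facts. Section 3 contains the deterministic estimate. In Section 4 we bound $\E\sigma_1^2$ and deduce both theorems, and Section 5 applies the estimates to the largest singular value of $X$.

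\section{Preliminaries}

The spectral norm is denoted by $\op{\cdot}$, the Euclidean norm by $|\cdot|$ and the semidefinite order by $\preceq$. A scalar $u$ in a matrix expression stands for $u\,\Id$, and $Q^\perp:=\Id-Q$ for a projection $Q$. We abbreviate $P:=\pi_r$ and $r_M:=\min(r,M-r)$, so that
\begin{equation}\label{eq:rM}
r_MM\le2r(M-r).
\end{equation}

The first fact is the maximum principle of \citet{Fan}. For $D\in\R^{M\times M}$ and $Q\in\Sr$, the number $\hs{QD}^2$ is at most the sum of the $r$ largest squared singular values of $D$. Equality holds exactly when $Q$ projects onto the first $r$ left singular vectors in some singular value decomposition of $D$. Hence $P$ commutes with $CC^T$, the matrix $P^\perp C$ has singular values $\lambda_{r+1},\lambda_{r+2},\dots$, and
\begin{equation}\label{eq:P}
PCC^TP\succeq\lambda_r^2P,\qquad P^\perp CC^TP^\perp\preceq\lambda_{r+1}^2P^\perp .
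\end{equation}

The second fact is that $\hs{RE}^2\le k\sigma_1^2$ for every orthogonal projection $R$ of rank at most $k$. If $R$ projects onto the range of $D$, the Cauchy--Schwarz inequality turns this into
\begin{equation}\label{eq:rank}
|\tr(E^TD)|\le\sqrt k\,\sigma_1\hs D\qquad\text{whenever }\operatorname{rank}D\le k .
\end{equation}

\section{Estimation of the process for deterministic matrices}

In this section $E$ is an arbitrary real $M\times M$ matrix.

\begin{proposition}\label{prop:det}
With $s:=\sqrt{r_M}\,\sigma_1$ we have
\begin{equation}
Z_{\hat\pi_r}\le\min\Bigl(2s^2+4s\sqrt{\Delta_r},\ \ \frac{2\lambda_r}{\lambda_r-\lambda_{r+1}}\,s^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Fix $Q\in\Sr$. The signal lost and the signal gained in passing from $P$ to $Q$ are
\[
A:=Q^\perp PC\qquad\text{and}\qquad B:=QP^\perp C .
\]
Both matrices have rank at most $r_M$. Put $a:=\hs A$ and $b:=\hs B$. Since $(Q-P)C=B-A$,
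\[
Z_Q=\tr\bigl(C^T(B-A)\bigr)+2\tr\bigl(E^T(B-A)\bigr)+\tr\bigl(E^T(Q-P)E\bigr).
\]
As $P$ commutes with $CC^T$, we have $\tr(C^TA)=\tr(Q^\perp PCC^TP)=a^2$ and likewise $\tr(C^TB)=\tr(QP^\perp CC^TP^\perp)=b^2$. The second term is at most $2s(a+b)$ by \eqref{eq:rank}. The third is at most $s^2$, because $Q-P\preceq Q$ and $Q-P\preceq P^\perp$. Thus
\begin{equation}\label{eq:key}
Z_Q\le s^2+2s(a+b)-(a^2-b^2).
\end{equation}
The traces $\tr(Q^\perp P)$ and $\tr(QP^\perp)$ both equal $r-\tr(QP)\ge0$. Let $d$ be the square root of this number. Then \eqref{eq:P} and the maximum principle for $P^\perp C$ give
\begin{equation}\label{eq:ab}
a\ge\lambda_rd,\qquad b\le\lambda_{r+1}d,\qquad b\le\sqrt{\Delta_r}.
\end{equation}
In particular $a\ge b$, so $a^2-b^2\ge(a-b)^2$, and \eqref{eq:key} yields the first bound:
\[
Z_Q\le s^2+4sb+2s(a-b)-(a-b)^2\le2s^2+4s\sqrt{\Delta_r}.
\]
For the second bound let $\lambda_r>\lambda_{r+1}$ and $\kappa:=(\lambda_r+\lambda_{r+1})/(\lambda_r-\lambda_{r+1})$. By \eqref{eq:ab} we have $\lambda_rb\le\lambda_{r+1}a$, which is the same as $a-b\ge(a+b)/\kappa$. So \eqref{eq:key} yields
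\[
Z_Q\le s^2+2s(a+b)-\frac{(a+b)^2}{\kappa}\le(1+\kappa)s^2=\frac{2\lambda_r}{\lambda_r-\lambda_{r+1}}\,s^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:refined}}

It remains to control $\sigma_1$. Apart from the value of the constant, the next statement is known from \citet{Latala}; see \citet{Seginer} for a related bound for i.i.d.\ entries. We give a direct proof.

\begin{theorem}[Spectral norm under four moments]\label{thm:norm}
If the entries of $E$ are independent and centered with $\E E_{ij}^4\le m_4$, then $\E\sigma_1^2\le14M\sqrt{m_4}$.
\end{theorem}

\begin{proof}
By scaling we may take $m_4=1$; then all variances are at most $1$ as well. For a positive semidefinite $M\times M$ matrix $S$ define
\[
F(S):=\min_{u>\op S}\bigl\{u+16M\tr(u-S)^{-1}\bigr\}.
\]
The minimum is attained, as the expression tends to infinity at both ends of the interval. Clearly $F(S)\ge\op S$ and $F(0)=8M$. We claim that for every deterministic $S\succeq0$ and every column $x$ of $E$,
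\begin{equation}\label{eq:step}
\E F(S+xx^T)\le F(S)+6 .
\end{equation}
The matrix $EE^T$ is the sum of $xx^T$ over the $M$ independent columns. Applying \eqref{eq:step} to each column, conditionally on the preceding ones, gives $\E\sigma_1^2\le\E F(EE^T)\le8M+6M$, as required.

To prove \eqref{eq:step}, let $u$ be the minimizer for $S$ and put $G:=(u-S)^{-1}$. The derivative in $u$ vanishes there, so
\begin{equation}\label{eq:G}
\tr G^2=\frac1{16M},\qquad\text{and hence}\qquad\tr G\le\sqrt{M\tr G^2}=\frac14 .
\end{equation}
Therefore $q:=x^TGx$ has mean at most $1/4$. The variables $x_ix_j$, $i\le j$, are uncorrelated, so
\[
\Var q=\sum_iG_{ii}^2\Var(x_i^2)+4\sum_{i<j}G_{ij}^2\,\E x_i^2\,\E x_j^2\le2\tr G^2=\frac1{8M}.
\]
Chebyshev's inequality gives $p:=\Prob(q>1/2)\le2/M$.

If $q\le1/2$, we keep $u$. The Sherman--Morrison formula
\[
(u-S-xx^T)^{-1}=G+\frac{Gxx^TG}{1-q}
\]
shows that $u-S-xx^T$ is positive definite. So $u$ is admissible for $S+xx^T$, and taking traces gives
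\begin{equation}\label{eq:good}
F(S+xx^T)\le F(S)+32M\,x^TG^2x .
\end{equation}
If $q>1/2$, we replace $u$ by $u+|x|^2$. Since $u+|x|^2-S-xx^T\succeq u-S$, this value is admissible and the trace of the inverse does not increase. So
\begin{equation}\label{eq:bad}
F(S+xx^T)\le F(S)+|x|^2 .
\end{equation}
The mean and the variance of $|x|^2$ are both at most $M$. By \eqref{eq:G}--\eqref{eq:bad} and the Cauchy--Schwarz inequality,
\begin{align*}
\E F(S+xx^T)-F(S)&\le32M\tr G^2+\E\bigl[|x|^2\mathbf 1_{\{q>1/2\}}\bigr]\\
&\le2+Mp+\sqrt{Mp}\le4+\sqrt2<6 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refined}]
Theorem~\ref{thm:norm} and \eqref{eq:rM} give $\E s^2\le28v$, and so $4\E s\le4\sqrt{28v}\le22\sqrt v$. Now take expectations in Proposition~\ref{prop:det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Divide \eqref{eq:refined} by $r(M-r)$. The first bound becomes
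\[
56\sqrt{m_4}+22\sqrt{\frac{\Delta_r}{r(M-r)}}\,\sqrt[4]{m_4}.
\]
This is at most $56\cdot\mathrm{III}$ because $\lambda_1\ge\lambda_r$. It is also at most $56\cdot\mathrm I$: the sum $\Delta_r$ has at most $r_M$ nonzero terms, so $\Delta_r\le r_M\lambda_1^2\le2r(M-r)\lambda_1^2/M$. For $\lambda_r>\lambda_{r+1}$ the second bound becomes
\[
56\sqrt{m_4}\,\frac{\lambda_r(\lambda_r+\lambda_{r+1})}{\lambda_r^2-\lambda_{r+1}^2}\le112\cdot\mathrm{II}.\qedhere
\]
\end{proof}

\section{Application: The largest singular value in fixed dimension}

\citet[Corollary 1]{Jurczak} localizes the largest singular value of $C+M^{-1/2}E$ almost surely as $M\to\infty$. The estimates above give a counterpart in expectation, which holds in each dimension and needs no assumption on the singular vectors of $C$.

\begin{corollary}
Let $E$ be as in Theorem~\ref{thm:main}, let $M\ge2$ and suppose that $\lambda_1>\lambda_2$. Then
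\[
\lambda_1^2+\sigma^2\le\E\op{C+M^{-1/2}E}^2\le\lambda_1^2+\sigma^2+\frac{28\,\lambda_1\sqrt{m_4}}{\lambda_1-\lambda_2}.
\]
\end{corollary}

\begin{proof}
Take $r=1$ and $X=C+M^{-1/2}E$. Then $\op X^2=\hs{\pi_1X}^2+Z_{\hat\pi_1}$, and the first summand has mean $\lambda_1^2+\sigma^2$. The second is nonnegative, and Proposition~\ref{prop:det} bounds it by $2\lambda_1\sigma_1^2/(M(\lambda_1-\lambda_2))$. Theorem~\ref{thm:norm} completes the proof.
\end{proof}

\end{document}
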